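# Short proofs of asymptotic optimality and strong consistency for estimating equations with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give short proofs of the two main theorems of Balan, Dumitrescu and Schiopu-Kratina on estimating equations with a random working correlation matrix. Asymptotic optimality follows from one least-squares inequality. Strong consistency follows from an exact splitting of the estimating function into a drift and a martingale, with no analysis of its Jacobian. The consistency proof uses only some of the original hypotheses and also gives a rate. In particular, it avoids one hypothesis which, as printed in the 2008 preprint, is incompatible with the others.

## 1 Introduction

### 1.1 Background

In a longitudinal study, the measurements on one individual are correlated, and their correlation is rarely known. The generalized estimating equations of [12] use a working matrix in its place. The authors of [1] allow this matrix to depend on the regression parameter and on the individuals already observed. They prove that the resulting equations are asymptotically optimal in the sense of [7] (Theorem 3.9 of [1]) and have strongly consistent roots (Theorem 4.13 of [1]). All our comments and numbering refer to the preprint [1]; we have not compared its hypotheses with those of the journal version [2].

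The optimality proof in [1] compares the determinants of three matrices and then invokes a criterion from [7]. The same route is taken in [4], for stochastic covariates.

The consistency proof in [1] adapts the injectivity method of [16]. Most of the work goes into the equicontinuity of the normalized Jacobian, which is split into seven terms and treated in five appendices. These estimates are adapted to stochastic covariates in [4]. The closest work to ours is [5], where injectivity is replaced by a sign condition on a sphere and Brouwer's theorem (see also Theorem 6.3.4 of [13], and [15]). However, equicontinuity of the Jacobian is a hypothesis of Theorems 4.3 and 4.6 of [5], so it still has to be verified separately.

### 1.2 Our contribution

For optimality, we observe that the information lost by an estimating function is at most the covariance of its difference from the quasi-score. Bounded convergence then finishes the proof. The projection property behind this observation is classical (see Chapter 2 of [7]).

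For consistency, we keep the sign condition, but we linearize only the mean and leave the weights as they are. The drift then has the correct sign term by term. What remains is a single martingale, which we bound uniformly in the parameter using one non-negative supermartingale.

The ingredients of this uniform bound are known. Martingales with values in a Hilbert space of functions were used for strong consistency in [10], and a Lipschitz approach appears in [14]. Sobolev's inequality is a familiar source of uniformity in a parameter (see e.g. [17]). Our supermartingale is the one behind the strong law in 2-smooth Banach spaces (see [8], [9]). We prove the bound in full. Beyond elementary analysis, the proofs of our two theorems rely only on Brouwer's theorem and the a.s. convergence of non-negative supermartingales.

Section 2 describes the model. Section 3 treats optimality (Theorem 3.2). Section 4 treats consistency (Theorem 4.2) and recovers Theorem 4.13 of [1] (Corollary 4.3 and Remark 4.4). The uniform bound is proved in Appendix A.

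## 2 The Model and Notation

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm. Symmetric matrices are ordered by non-negative definiteness. We put $\partial_l=\partial/\partial\beta_l$ for $1\le l\le p$, and $\partial_0f=f$.

The parameter $\beta$ ranges over an open set $\mathcal T\subset\mathbb R^p$. Individual $i$ has a response $\mathbf y_i\in\mathbb R^m$ and a non-random $m\times p$ covariate matrix $\mathbf X_i$ with rows $\mathbf x_{ij}^T$. Let $\mathcal F_i=\sigma(\mathbf y_1,\dots,\mathbf y_i)$, with $\mathcal F_0$ trivial. The model is
$$E_\beta(y_{ij}\mid\mathcal F_{i-1})=\mu(\mathbf x_{ij}^T\beta),\qquad \mathrm{Var}_\beta(y_{ij}\mid\mathcal F_{i-1})=\mu'(\mathbf x_{ij}^T\beta),$$
where $\mu:\mathbb R\to\mathbb R$ has a positive derivative. Let $\mu_i(\beta)$ be the vector of these means and $\mathbf A_i(\beta)$ the diagonal matrix of these variances. Define
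$$\mathbf Z_i(\beta)=\mathbf A_i(\beta)^{1/2}\mathbf X_i,\qquad \mathbf e_i(\beta)=\mathbf A_i(\beta)^{-1/2}(\mathbf y_i-\mu_i(\beta)),\qquad \mathbf H_n(\beta)=\sum_{i=1}^n\mathbf Z_i(\beta)^T\mathbf Z_i(\beta).$$
The last matrix is called $\mathbf H_n^{\rm indep}(\beta)$ in [1].

Under $P_\beta$, the vectors $\mathbf e_i(\beta)$ are martingale differences. Their conditional covariance $\overline{\mathbf R}_i(\beta)$ is a correlation matrix, so
$$E_\beta(\|\mathbf e_i(\beta)\|^2\mid\mathcal F_{i-1})=m,\qquad \overline{\mathbf R}_i(\beta)\le m\mathbf I.\tag{1}$$

Throughout, the working matrices $\mathcal R_n^*(\beta)$, $n\ge0$, satisfy:

(A) $\mathcal R_n^*(\beta)$ is symmetric, positive definite and of class $C^1$ in $\beta$;

(B) $\mathcal R_n^*(\beta)$ is $\mathcal F_n$-measurable for each $\beta$.

The estimating function under study is
$$\mathbf g_n^*(\beta)=\sum_{i=1}^n\mathbf Z_i(\beta)^T\mathcal R_{i-1}^*(\beta)^{-1}\mathbf e_i(\beta).\tag{2}$$

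## 3 Asymptotic Optimality

In this section, $\beta\in\mathcal T$ is arbitrary but fixed. We work under $P_\beta$ and omit the argument $\beta$.

The class $\mathcal H_n$ consists of the functions $\mathbf q_n=\sum_{i\le n}\mathbf C_i(\mathbf y_i-\mu_i)$. Here $\mathbf C_i=(c_{i,uj})$ is a square-integrable, $\mathcal F_{i-1}$-measurable $p\times m$ matrix, of class $C^1$ in $\beta$, and each product $(\partial_lc_{i,uj})(y_{ij}-\mu_{ij})$ is integrable. These products have mean zero, so
$$\mathbf J[\mathbf q_n]:=-E\left[\frac{\partial\mathbf q_n}{\partial\beta^T}\right]=\sum_{i=1}^nE[\mathbf C_i]\mathbf A_i\mathbf X_i.\tag{3}$$
As in [1], it is understood that $\mathbf g_n^*\in\mathcal H_n$. (Only the right-hand side of (3) is used below.) Whenever the inverses exist, put
$$\mathcal E[\mathbf q_n]=\mathbf J[\mathbf q_n]^T\,\mathrm{Cov}[\mathbf q_n]^{-1}\,\mathbf J[\mathbf q_n],\qquad \mathcal I[\mathbf q_n]=\mathcal E[\mathbf q_n]^{-1}.$$

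**Definition 3.1** *The sequence $\{\mathbf g_n^*\}_n$ is **asymptotically optimal** if, at every $\beta$,*
$$\liminf_{n\to\infty}\lambda^T\big(\mathcal I[\mathbf g_n^*]^{-1/2}\,\mathcal I[\mathbf q_n]\,\mathcal I[\mathbf g_n^*]^{-1/2}-\mathbf I\big)\lambda\ge0$$
*for all unit vectors $\lambda$ and all sequences $\mathbf q_n\in\mathcal H_n$ for which $\mathcal I[\mathbf q_n]$ is eventually defined.*

The next statement is Theorem 3.9 of [1].

**Theorem 3.2** *Assume that, at every $\beta$, we have $\lambda_{\min}(\mathbf H_n)\to\infty$ and:*

(H) *$\overline{\mathbf R}_n\ge C_\beta\mathbf I$ a.s. for all $n$, with a constant $C_\beta>0$;*

(R) *$\mathcal R_n^*\ge K_\beta\mathbf I$ a.s. for all $n$, with a constant $K_\beta>0$;*

(C) *$\mathcal R_{n-1}^*-\overline{\mathbf R}_n\to0$ in probability.*

*Then $\{\mathbf g_n^*\}_n$ is asymptotically optimal.*

**Proof:** Let $\overline{\mathbf g}_n=\sum_{i\le n}\mathbf Z_i^T\overline{\mathbf R}_i^{-1}\mathbf e_i$. Orthogonality of martingale differences, together with (1) and (3), gives
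$$\overline{\mathbf M}_n:=\mathrm{Cov}[\overline{\mathbf g}_n]=\sum_{i=1}^n\mathbf Z_i^TE[\overline{\mathbf R}_i^{-1}]\mathbf Z_i\ge\frac1m\mathbf H_n,\qquad E[\mathbf q_n\overline{\mathbf g}_n^T]=\mathbf J[\mathbf q_n].$$
Hence, for any $\lambda,v\in\mathbb R^p$,
$$E(\lambda^T\overline{\mathbf g}_n-v^T\mathbf q_n)^2=\lambda^T\overline{\mathbf M}_n\lambda-2v^T\mathbf J[\mathbf q_n]\lambda+v^T\mathrm{Cov}[\mathbf q_n]v.$$
The minimum over $v$ is $\lambda^T(\overline{\mathbf M}_n-\mathcal E[\mathbf q_n])\lambda$. It is non-negative, and at most the value at $v=\lambda$. Thus
$$0\le\overline{\mathbf M}_n-\mathcal E[\mathbf q_n]\le\mathrm{Cov}[\overline{\mathbf g}_n-\mathbf q_n].\tag{4}$$
This applies to $\mathbf q_n=\mathbf g_n^*$ as soon as $\mathbf H_n$ is invertible, because $\mathrm{Cov}[\mathbf g_n^*]$ has the form $\sum_{i\le n}\mathbf Z_i^T\mathbf P_i\mathbf Z_i$ with every $\mathbf P_i$ positive definite.

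By (H), (R) and (C), the matrices
$$\Delta_i:=\overline{\mathbf R}_i^{-1}-(\mathcal R_{i-1}^*)^{-1}=\overline{\mathbf R}_i^{-1}(\mathcal R_{i-1}^*-\overline{\mathbf R}_i)(\mathcal R_{i-1}^*)^{-1}$$
are uniformly bounded and tend to $0$ in probability. Therefore $d_i:=E\|\Delta_i\|^2\to0$.

Fix $0<\eta<1/(2m^2)$. For large $n$,
$$\mathrm{Cov}[\overline{\mathbf g}_n-\mathbf g_n^*]=\sum_{i=1}^n\mathbf Z_i^TE[\Delta_i\overline{\mathbf R}_i\Delta_i]\mathbf Z_i\le m\sum_{i=1}^nd_i\mathbf Z_i^T\mathbf Z_i\le2m\eta\,\mathbf H_n\le2m^2\eta\,\overline{\mathbf M}_n.$$
For the middle inequality, only finitely many $d_i$ exceed $\eta$, and the sum of the corresponding terms $d_i\mathbf Z_i^T\mathbf Z_i$ is eventually at most $\eta\mathbf H_n$.

Using both sides of (4), we obtain, for large $n$,
$$\mathcal E[\mathbf g_n^*]\ge(1-2m^2\eta)\overline{\mathbf M}_n\ge(1-2m^2\eta)\mathcal E[\mathbf q_n].$$
Inversion gives $\mathcal I[\mathbf q_n]\ge(1-2m^2\eta)\mathcal I[\mathbf g_n^*]$. Since $\eta$ can be arbitrarily small, the theorem follows. $\square$

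## 4 Existence and Strong Consistency

From now on, we work under $P_{\beta_0}$, and an omitted argument means $\beta_0$. Let $B_r$ be the closed ball of radius $r$ about $\beta_0$, and fix $r_0>0$ with $B_{r_0}\subset\mathcal T$. Write $\lambda_n=\lambda_{\min}(\mathbf H_n)$ and $\Lambda_n=\lambda_{\max}(\mathbf H_n)$.

The only probabilistic input is the following lemma, proved in Appendix A.

**Lemma 4.1** *Let $\mathbf u_i:B_r\to\mathbb R^m$ be random $C^1$ functions with $\mathcal F_{i-1}$-measurable values. Let $z_i\ge0$ be constants, and put $s_n=1+\sum_{i\le n}z_i^2$. Consider the event that, for some finite $K$,*
$$\sup_{\beta\in B_r}\max_{0\le l\le p}\|\partial_l\mathbf u_i(\beta)\|\le Kz_i\tag{5}$$
*for all $i$. Almost surely on this event, for every $\varepsilon>0$,*
$$\sup_{\beta\in B_r}\Big|\sum_{i=1}^n\mathbf u_i(\beta)^T\mathbf e_i\Big|=O(s_n^{1/2+\varepsilon}).$$

We need one condition on the working matrices:

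(L) almost surely, there are (random) $r>0$ and $K<\infty$ such that, for all $n\ge0$,
$$K^{-1}\mathbf I\le\mathcal R_n^*\le K\mathbf I,\qquad \sup_{\beta\in B_r}\max_{1\le l\le p}\|\partial_l\mathcal R_n^*(\beta)\|\le K.$$

**Theorem 4.2** *Assume that $\mu$ is of class $C^2$, the covariates are bounded, (L) holds, and:*

*(i) $\lambda_n\to\infty$;*

*(ii) $\lambda_n\ge c_0\Lambda_n^{1/2+\delta}$ for all large $n$, with constants $c_0,\delta>0$.*

*Then there are random vectors $\hat\beta_n\in\mathcal T$ and a random integer $n_0$ such that, almost surely:*

*(a) $\mathbf g_n^*(\hat\beta_n)=0$ for all $n\ge n_0$;*

*(b) $\hat\beta_n\to\beta_0$, and $\|\hat\beta_n-\beta_0\|=O(\Lambda_n^{1/2+\varepsilon}/\lambda_n)$ for every $\varepsilon>0$.*

**Proof:** *Step 1: the splitting.* For $\beta=\beta_0+\theta\in B_{r_0}$, define
$$\mathbf S_i(\beta)=\mathbf A_i(\beta)^{1/2}\mathbf A_i^{-1/2},\qquad \mathbf T_i(\beta)=\int_0^1\mathbf S_i(\beta_0+t\theta)^2\,dt,$$
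$$\mathbf W_i(\beta)=\mathbf S_i(\beta)\,\mathcal R_{i-1}^*(\beta)^{-1}\,\mathbf S_i(\beta)^{-1}.$$
The fundamental theorem of calculus gives $\mu_i(\beta)-\mu_i=\mathbf A_i^{1/2}\mathbf T_i(\beta)\mathbf Z_i\theta$. Hence
$$\mathbf Z_i(\beta)=\mathbf S_i(\beta)\mathbf Z_i,\qquad \mathbf e_i(\beta)=\mathbf S_i(\beta)^{-1}\big(\mathbf e_i-\mathbf T_i(\beta)\mathbf Z_i\theta\big),\tag{6}$$
and (2) becomes
$$\mathbf g_n^*(\beta)=\sum_{i=1}^n\mathbf Z_i^T\mathbf W_i(\beta)\mathbf e_i-\sum_{i=1}^n\mathbf Z_i^T\mathbf W_i(\beta)\mathbf T_i(\beta)\mathbf Z_i\theta.\tag{7}$$

*Step 2: the drift.* Call a sequence of matrix functions *$C^1$-bounded* on a ball if the functions and their first derivatives are bounded there, uniformly in the index. Products preserve this property.

For $\beta\in B_{r_0}$, all the numbers $\mathbf x_{ij}^T\beta$ lie in one compact interval, on which $\mu'$, $1/\mu'$ and $\mu''$ are bounded. So $\mathbf S_i(\cdot)$, $\mathbf S_i(\cdot)^{-1}$ and $\mathbf T_i(\cdot)$ are $C^1$-bounded on $B_{r_0}$.

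Fix an outcome at which (L) holds. After decreasing $r$, we have $r\le r_0$ and $\mathcal R_n^*(\beta)\ge(2K)^{-1}\mathbf I$ on $B_r$ for all $n$. Since $\partial_l(\mathcal R^{-1})=-\mathcal R^{-1}(\partial_l\mathcal R)\mathcal R^{-1}$, the inverses $\mathcal R_n^*(\cdot)^{-1}$ are $C^1$-bounded on $B_r$. Hence so are $\mathbf W_i(\cdot)$ and $\mathbf W_i(\cdot)\mathbf T_i(\cdot)$.

At $\beta_0$, the last product equals $(\mathcal R_{i-1}^*)^{-1}\ge K^{-1}\mathbf I$. We may therefore decrease $r$ to a positive rational number for which
$$v^T\mathbf W_i(\beta)\mathbf T_i(\beta)v\ge\frac{\|v\|^2}{2K}\qquad\text{for all }v\in\mathbb R^m,\ \beta\in B_r,\ i\ge1.\tag{8}$$

*Step 3: the martingale.* For each rational radius in $(0,r_0]$, apply Lemma 4.1 to each column of $\mathbf W_i(\beta)^T\mathbf Z_i$, with $z_i^2=\mathrm{tr}(\mathbf Z_i^T\mathbf Z_i)$. Here $s_n\le1+p\Lambda_n$. Discard the countably many exceptional null sets. By Step 2, a bound of the form (5) holds for our outcome and our radius $r$. Thus
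$$N_n:=\sup_{\beta\in B_r}\Big\|\sum_{i=1}^n\mathbf Z_i^T\mathbf W_i(\beta)\mathbf e_i\Big\|=O(\Lambda_n^{1/2+\varepsilon})\qquad\text{for every }\varepsilon>0.$$
Taking $\varepsilon<\delta$ and using (i) and (ii), we get $N_n/\lambda_n\to0$.

*Step 4: the root.* By (7), and by (8) with $v=\mathbf Z_i\theta$,
$$\theta^T\mathbf g_n^*(\beta_0+\theta)\le N_n\|\theta\|-\frac{\lambda_n}{2K}\|\theta\|^2\qquad\text{for }\|\theta\|\le r.\tag{9}$$
For large $n$, the right-hand side is negative when $\|\theta\|=r$. For such $n$, suppose that $\mathbf g_n^*$ has no root in $B_r$. By Brouwer's theorem, the continuous map
$$\theta\mapsto r\,\frac{\mathbf g_n^*(\beta_0+\theta)}{\|\mathbf g_n^*(\beta_0+\theta)\|}$$
of $\{\|\theta\|\le r\}$ into itself has a fixed point. At that point, $\|\theta\|=r$ and the left-hand side of (9) is positive, a contradiction.

So $B_r$ contains a root for all large $n$. By (9), every root in $B_r$ is within $2KN_n/\lambda_n$ of $\beta_0$. Let $\hat\beta_n$ be the root in $B_{r_0}$ closest to $\beta_0$, with ties broken lexicographically, and let it be a fixed element of $\mathcal T$ if there is no such root. Then (a) and (b) hold.

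This choice is measurable. Indeed, the set of roots meets a compact set $F\subset B_{r_0}$ exactly when $\inf_F\|\mathbf g_n^*\|=0$, so it is a random compact set. The point $\hat\beta_n$ is obtained from it by minimizing $p+1$ continuous functions in succession. $\square$

We now compare with Theorem 4.13 of [1], whose conclusions are (a) and $\hat\beta_n\to\beta_0$ a.s. Its hypotheses involve the quantities
$$a_n=\Lambda_n\max_{i\le n,\,j\le m}\mathbf x_{ij}^T\mathbf H_n^{-1}\mathbf x_{ij},\qquad \delta_n=\Lambda_n^{1/2-\delta},$$
$$\pi_n(r)=\sup_{\beta\in B_r}\max_{i\le n}\lambda_{\max}\big[(\mathcal R_{i-1}^*)^{1/2}\mathcal R_{i-1}^*(\beta)^{-1}(\mathcal R_{i-1}^*)^{1/2}\big],$$
$$q_n(r)=\sup_{\beta\in B_r}\max_{i\le n,\,1\le l\le p}\|\partial_l\mathcal R_{i-1}^*(\beta)\|.$$
In [1], $q_n(r)$ is written with $\lambda_{\max}$ in place of the norm, but it is used as a bound for the norm in Appendices D and E. Remark 4.4 covers the literal reading as well.

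Among the hypotheses of that theorem are $\mu\in C^3$, (A), (B), (i), (ii), and:

(K) $\lim_{r\to0}\limsup_nra_n^{1/2}=0$;

(R′), (E) $c\mathbf I\le\mathcal R_n^*\le C\mathbf I$ a.s. for all $n$, with constants $c,C>0$;

(C₃) $\lim_{r\to0}\limsup_nr\delta_n\pi_n^2(r)q_n(r)=0$ a.s.

**Corollary 4.3** *The hypotheses just listed imply (a) and (b). In particular, Theorem 4.13 of [1] holds, and it remains true without its conditions (H′), (AH), (C₁), (C₂), (C₄) and (C₅).*

**Proof:** By (K), $\limsup_na_n<\infty$. Since $\|\mathbf x_{ij}\|^2\le a_n$ for $i\le n$, the covariates are bounded.

Since $\lambda_n\le\Lambda_n$, conditions (i) and (ii) force $\delta\le1/2$, so $\delta_n\ge1$ eventually. Taking $\beta=\beta_0$ shows that $\pi_n(r)\ge1$. Hence (C₃) implies that, almost surely, the non-decreasing sequence $\{q_n(r)\}_n$ is bounded for some $r>0$. Together with (R′) and (E), this gives (L), and Theorem 4.2 applies. $\square$

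**Remark 4.4** It is essential that we have not used (C₄). As printed in [1], this condition reads
$$\limsup_{n\to\infty}\,n\,E[\pi_n^2(r)]\max\{a_n,a_n^2\}\,\Lambda_n<\infty.$$
Under (i), $\Lambda_n\to\infty$ and some $\mathbf x_{ij}$ is non-zero. Since $\pi_n(r)\ge1$ and eventually $a_n\ge\|\mathbf x_{ij}\|^2$, the expression above tends to infinity. So the full list of hypotheses of Theorem 4.13 of [1] is never satisfied, and the printed statement holds vacuously under either reading of $q_n(r)$.

Our results are not vacuous. For instance, (L) holds for every constant positive definite working matrix. It also holds for the main example of [1], as we now check.

**Example 4.5** Let $\mu\in C^2$ and let the covariates be bounded. Assume that $\overline{\mathbf R}_i\ge c\mathbf I$ a.s. for all $i$, and that $\sup_iE\|\mathbf e_i\|^{2+\eta}<\infty$, for some constants $c,\eta>0$. Take
$$\mathcal R_n^*(\beta)=\frac1{n+1}\Big(\mathbf I+\sum_{i=1}^n\mathbf e_i(\beta)\mathbf e_i(\beta)^T\Big).$$
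This is the matrix of Example 2.4 of [1], with $\mathbf I$ included in the average to make it invertible for every $n$.

Averages of martingale differences that are bounded in $L^\alpha$, for some $\alpha>1$, tend to $0$ a.s. (see Lemma A.1 of [3]). Hence $\mathcal R_n^*-n^{-1}\sum_{i\le n}\overline{\mathbf R}_i\to0$ a.s. Since $c\mathbf I\le\overline{\mathbf R}_i\le m\mathbf I$ and each $\mathcal R_n^*$ is positive definite, the first part of (L) follows.

By (6), $\|\partial_l\mathbf e_i(\beta)\|\le C(1+\|\mathbf e_i\|)$ on $B_{r_0}$ for $0\le l\le p$. Consequently $\|\partial_l\mathcal R_n^*(\beta)\|\le C'(1+\mathrm{tr}\,\mathcal R_n^*)$ on $B_{r_0}$, which gives the second part of (L). Theorem 4.2 therefore applies to every such design satisfying (i) and (ii), which are eigenvalue conditions of the kind introduced for generalized linear models in [6]. (For least squares in the linear model, weaker conditions suffice; see [11].)

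## A Proof of Lemma 4.1

It suffices to treat one rational $\varepsilon>0$ and one integer $K$. Replace $\mathbf u_i$ by $0$ on the $\mathcal F_{i-1}$-measurable event where (5) fails for that index. This changes nothing on the event where (5) holds for all $i$. We may thus assume that (5) always holds.

Let $\nu$ be the uniform probability measure on $B_r$. For a real function $f\in C^1(B_r)$, put
$$\|f\|_*=\Big(\sum_{l=0}^p\int(\partial_lf)^{2p}\,d\nu\Big)^{1/(2p)},\qquad \Phi(f)=\big(1+\|f\|_*^{2p}\big)^{1/p}.$$
Note that $\|f\|_*^2\le\Phi(f)\le1+\|f\|_*^2$. We use two deterministic inequalities.

The first is the Sobolev–Morrey inequality
$$\sup_{B_r}|f|\le(1+4pr)\|f\|_*.\tag{10}$$
To prove it, note that for $\beta,\gamma\in B_r$,
$$|f(\beta)|\le|f(\gamma)|+2r\sum_{l=1}^p\int_0^1|\partial_lf(\beta+t(\gamma-\beta))|\,dt.$$
Take the $L^{2p}(\nu)$ norm in $\gamma$. The map $\gamma\mapsto\beta+t(\gamma-\beta)$ sends $B_r$ into itself and has determinant $t^p$. So each integrand has norm at most $t^{-1/2}\|f\|_*$, and (10) follows from Minkowski's inequality.

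The second is
$$\Phi(f+h)\le\Phi(f)+L_f(h)+(2p-1)\|h\|_*^2,\tag{11}$$
where
$$L_f(h)=2\big(1+\|f\|_*^{2p}\big)^{1/p-1}\sum_{l=0}^p\int(\partial_lf)^{2p-1}\,\partial_lh\,d\nu.$$
The map $L_f$ is linear, and $|L_f(h)|\le2\|f\|_*\|h\|_*$ by Hölder's inequality. To prove (11), let $\varphi(t)=\Phi(f+th)$, so that $\varphi'(0)=L_f(h)$. Concavity of $x\mapsto x^{1/p}$, followed by Hölder's inequality, gives
$$\varphi''(t)\le2(2p-1)\big(1+\|f+th\|_*^{2p}\big)^{1/p-1}\sum_{l=0}^p\int\big(\partial_l(f+th)\big)^{2p-2}(\partial_lh)^2\,d\nu\le2(2p-1)\|h\|_*^2.$$
Taylor's formula yields (11).

Now let $h_n=\mathbf u_n(\cdot)^T\mathbf e_n$ and $f_n=h_1+\dots+h_n$, with $f_0=0$. By (5) and the inequality $(p+1)^{1/p}\le2$, we have $\|h_n\|_*^2\le2K^2z_n^2\|\mathbf e_n\|^2$. In particular, all the variables below are integrable.

The linear term $L_{f_{n-1}}(h_n)=\sum_jL_{f_{n-1}}(u_{nj})\,e_{nj}$ has $\mathcal F_{n-1}$-measurable coefficients, so its conditional mean is zero. By (11) and (1),
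$$E[\Phi(f_n)\mid\mathcal F_{n-1}]\le\Phi(f_{n-1})+Cz_n^2,\qquad C=2(2p-1)mK^2.$$
Since $s_n\ge s_{n-1}$ and $z_n^2s_n^{-1-2\varepsilon}\le\int_{s_{n-1}}^{s_n}t^{-1-2\varepsilon}\,dt$, the sequence
$$\frac{\Phi(f_n)}{s_n^{1+2\varepsilon}}+C\int_{s_n}^\infty t^{-1-2\varepsilon}\,dt$$
is a non-negative supermartingale. It converges a.s. to a finite limit, so $\|f_n\|_*=O(s_n^{1/2+\varepsilon})$ a.s. The lemma now follows from (10). $\square$
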